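# Hoffman constants of Gaussian polytopes and the volume of Gaussian images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a polynomial factor and with high probability, two Hoffman constants of a standard Gaussian $m\times n$ matrix in the regime $n/m\to\beta\in(0,1)$. The first is the constant relative to the standard simplex, which governs Frank–Wolfe algorithms. The second is the classical constant of the matrix with centered columns. Both grow exponentially at explicit rates. The main tool is an inequality for every compact convex set: the second moment of the volume of its $d$-dimensional Gaussian image is at most $2\sqrt d$ times the squared mean. This is sharp up to a constant factor. It also yields a randomized polynomial-time approximation scheme for every intrinsic volume of a convex body given by a membership oracle and inner and outer radii.

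## 1 Introduction

Hoffman constants appear in the linear convergence rates of many optimization algorithms, and they are difficult to estimate. We compute their typical size for two Gaussian models.

Peña, Vera, and Zuluaga [17] showed that the chi measure $\chi(A)$ is the largest Hoffman constant among the matrices obtained from $A$ by changing the signs of rows. For a Gaussian matrix this maximum is well understood. Todd, Tunçel, and Ye [22] gave a probabilistic analysis of a variant of $\chi$. Shmalo [21] found the exact exponential rate, which is $4^{n+o(n)}$ when $m=2n-1$; see also [12].

A Hoffman constant depends only on the submatrices that satisfy a sign condition, and is therefore tied to the faces of a random polytope. The closest earlier result is due to Rademacher and Shu [18]. They showed that the pyramidal width [13] and the vertex-facet distance [2] of a Gaussian polytope with proportionally many points are exponentially small with constant probability. They did not determine the exponent.

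Our main result on Hoffman constants (Theorem 1) gives the exponent, and in fact the value up to a polynomial factor, with probability tending to one when $n/m\to\beta\in(0,1)$. It covers the Hoffman constant of a Gaussian matrix relative to the simplex, which is essentially the reciprocal of the pyramidal width. It also covers the classical Hoffman constant of a Gaussian matrix with centered columns. For $m\sim 2n$ both constants equal $(2.44\ldots)^{n+o(n)}$. The classical constant of an uncentered Gaussian matrix is not covered.

The expected number of facets of a Gaussian polytope is known [3, 19]. The difficulty is to rule out that this expectation comes from rare polytopes. We do so through a general inequality (Theorem 2). For every compact convex $K\subseteq\mathbb R^m$ and a standard Gaussian $\Gamma\in\mathbb R^{d\times m}$,
$$\mathbb E\operatorname{vol}(\Gamma K)^2\le 2\sqrt d\,\big(\mathbb E\operatorname{vol}(\Gamma K)\big)^2 .$$

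The volume is convex in each row of $\Gamma$, a fact that goes back to Rogers and Shephard [20]. Paouris and Pivovarov [14] and Paouris, Pivovarov, and Valettas [15] used this convexity to compare moments one row at a time. For a general body that method loses a constant per row, and hence a factor exponential in $d$. Our additional observation is that rotation invariance among $j$ unexposed rows reduces the loss at the next row to $1+1/(2j-1)$.

As a consequence, every intrinsic volume of a convex body can be approximated in randomized polynomial time in the oracle model (Corollary 1). To our knowledge this was previously available only for indices near $0$ or near $m$; see [6].

## 2 Definition of $H(\cdot)$, $H_\Delta(\cdot)$, and $F(\cdot,\cdot)$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the vector of ones, and $\Delta=\{y\in\mathbb R^m_+:\mathbf 1^{\mathsf T}y=1\}$. A *Gaussian* matrix has independent $N(0,1)$ entries. We write $\Phi$ for the standard normal distribution function and $\chi_j$ for the norm of a Gaussian vector in $\mathbb R^j$.

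Let $A\in\mathbb R^{m\times n}$. The *Hoffman constant* $H(A)$ is the least number such that
$$\operatorname{dist}(u,\{x:Ax\le b\})\le H(A)\,\|(Au-b)_+\|$$
for all $u$ and all $b$ that make the set nonempty. The *Hoffman constant relative to the simplex* $H_\Delta(A)$ is the least number such that
$$\operatorname{dist}(y,\{y'\in\Delta:A^{\mathsf T}y'=b\})\le H_\Delta(A)\,\|A^{\mathsf T}y-b\|$$
for all $y\in\Delta$ and $b\in A^{\mathsf T}\Delta$. Within a factor $2\sqrt m$, the reciprocal of $H_\Delta(A)$ is the facial distance, or pyramidal width, of the rows of $A$ [11, 16].

The following characterization is [17, Proposition 3].

**Proposition 1.** *If $A\in\mathbb R^{m\times n}$ has full column rank, then $H(A)$ is the maximum of $\|v\|/\|A_J^{\mathsf T}v\|$ over all nonsingular $n\times n$ row submatrices $A_J$ and all nonzero $v\in\mathbb R^J_+$.*

Let $B\in\mathbb R^{m\times d}$, with $m>d$, have rows $b_1,\dots,b_m$ in affinely general position. We identify a facet of the polytope $B^{\mathsf T}\Delta$ with the set $I$ of indices of its $d$ vertices. The facet has an outer unit normal $u_I$, a height $h_I$, and a slack vector $s^I=h_I\mathbf 1-Bu_I\ge0$ that vanishes exactly on $I$. Let $f(B)$ be the number of facets and let
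$$\operatorname{gap}(B):=\min\{s^I_i: I\text{ is a facet},\ i\notin I\}.$$
By Farkas' lemma, the slack vectors are the extreme rays of the cone
$$\mathcal C(B):=\mathbb R^m_+\cap\big(\mathbb R\mathbf 1+B(\mathbb R^d)\big). \tag{1}$$

Let $F(m,d):=\mathbb Ef(B)$ for Gaussian $B\in\mathbb R^{m\times d}$. A classical formula [19], whose derivation we recall in Section 3, states that
$$F(m,d)=2\binom md\,\mathbb E\,\Phi(h)^{m-d},\qquad h\sim N(0,1/d). \tag{2}$$
For $\beta\in(0,1)$ define
$$\varphi_\beta(h):=(1-\beta)\log\Phi(h)-\frac{\beta h^2}{2},\qquad \psi(\beta):=-\beta\log\beta-(1-\beta)\log(1-\beta)+\max_h\varphi_\beta(h).$$
We have $\beta\le-\varphi_\beta''\le1$ and $\varphi_\beta'(0)>0$. Hence $\varphi_\beta$ has a unique maximizer $h_\beta>0$, and (2) gives
$$F(m,d)=e^{\psi(\beta)m+o(m)}\quad\text{when } d/m\to\beta. \tag{3}$$
Moreover $\psi(\beta)>0$. Indeed, at $h=\sqrt{2\log(1/\beta)}$ we have $\Phi(h)\ge1-\beta/2$, so $\psi(\beta)\ge(1-\beta)\log\frac{1-\beta/2}{1-\beta}$.

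## 3 Growth of $H(\cdot)$ and $H_\Delta(\cdot)$

"With high probability" means with probability tending to one.

**Theorem 1.** *Let $G\in\mathbb R^{m\times n}$ be Gaussian, where $m\to\infty$ and $n/m\to\beta\in(0,1)$. Let $\bar G:=G-\frac1m\mathbf 1\mathbf 1^{\mathsf T}G$. With high probability each of the ratios*
$$\frac{f(G)}{F(m,n)},\qquad \frac{H_\Delta(G)}{F(m,n)},\qquad \frac{H(\bar G)}{F(m,m-n-1)}$$
*lies between $m^{-11}$ and $m^{11}$. In particular, in probability,*
$$\frac{\log H_\Delta(G)}m\to\psi(\beta)\qquad\text{and}\qquad\frac{\log H(\bar G)}m\to\psi(1-\beta).$$

We have not optimized the exponent $11$. For $\beta=1/2$ we have $h_\beta\approx0.506$ and $e^{2\psi(1/2)}\approx2.44$.

The key ingredient is the following theorem, proved in Section 4.

**Theorem 2.** *Let $K\subseteq\mathbb R^m$ be compact and convex with $\dim K\ge d\ge1$. Let $\Gamma\in\mathbb R^{d\times m}$ be Gaussian and $V:=\operatorname{vol}_d(\Gamma K)$. Then*
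$$\mathbb EV^2\le2\sqrt d\,(\mathbb EV)^2. \tag{4}$$
*Furthermore, there is an absolute constant $C$ such that for all $t>0$*
$$\mathbb P(V\le t\,\mathbb EV)\le C\sqrt{dt}. \tag{5}$$

If $\dim K<d$ then $V=0$ and (4) is trivial. If $\dim K=d$ then $V$ is proportional to a product of independent variables $\chi_1,\dots,\chi_d$, and $\mathbb EV^2/(\mathbb EV)^2\sim\sqrt{\pi d/2}$. Thus (4) is sharp up to the constant.

The proof of Theorem 1 uses three further propositions. The first two are deterministic.

**Proposition 2.** *Let $B\in\mathbb R^{m\times d}$, with $m>d$, have rows in affinely general position. Then*
$$\frac{2}{\sqrt m\,\operatorname{gap}(B)}\le H_\Delta(B)\le\frac{2(d+1)}{\operatorname{gap}(B)}.$$

*Proof.* Write $\gamma=\operatorname{gap}(B)$ and choose $I,i$ with $s^I_i=\gamma$. Then $b_i+\gamma u_I=B^{\mathsf T}\lambda$ for some $\lambda$ supported on $I$ with $\mathbf 1^{\mathsf T}\lambda=1$. The positive and negative parts of $e_i-\lambda$ have the same sum, which is at least one. Normalize them to obtain $y,y'\in\Delta$ respectively. Then $\|y-y'\|\ge2/\sqrt m$ and $\|B^{\mathsf T}(y-y')\|\le\gamma$. Since $y'$ is supported on the facet $I$, it is the only point of $\Delta$ with image $B^{\mathsf T}y'$. The lower bound follows.

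For the upper bound, let $y'$ be the projection of $y\in\Delta$ onto $\{z\in\Delta:B^{\mathsf T}z=b\}$. Put $c=y-y'$ and $\epsilon=\|c\|$. The optimality conditions give $g\in\mathbb R\mathbf 1+B(\mathbb R^d)$ such that $g\ge c$, with equality on the support of $y'$. Then $g+\epsilon\mathbf 1\in\mathcal C(B)$. By Carathéodory's theorem, $g+\epsilon\mathbf 1=\sum_I\mu_Is^I$ with $\mu_I\geq 0$ and at most $d+1$ terms. Define
$$w:=\sum_I\min\{\mu_I,2\epsilon/\gamma\}\,s^I .$$
For each $j$, either $w_j=g_j+\epsilon$ or $w_j\ge2\epsilon$. Hence $c\le w-\epsilon\mathbf 1\le g$.

Thus $w-\epsilon\mathbf 1-c$ is nonnegative and vanishes on the support of $y'$. Off that support we have $c\ge0$. Since $\mathbf 1^{\mathsf T}c=0$ and $c^{\mathsf T}s^I=-u_I^{\mathsf T}B^{\mathsf T}c$, it follows that
$$\epsilon^2\le c^{\mathsf T}w\le(d+1)\frac{2\epsilon}\gamma\|B^{\mathsf T}c\|. \qquad\square$$

**Proposition 3.** *Suppose $A\in\mathbb R^{m\times n}$, with $m>n$, satisfies $A^{\mathsf T}\mathbf 1=0$, and every $n$ rows of $A$ are linearly independent. Let $\tau$ be the smallest positive entry of any vertex of $Y:=\{y\in\Delta:A^{\mathsf T}y=0\}$. Then*
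$$\frac1{2\sqrt m\,\|A\|\,\tau}\le H(A)\le\frac{2m}{\sigma_{\min}(A)\,\tau}.$$

*Proof.* Every vertex of $Y$ has exactly $n+1$ positive entries, so $\tau\le1/2$. Take a vertex $y$ with $y_i=\tau$ and let $J$ be the rest of its support. Then $\|y_J\|\ge1/(2\sqrt m)$ and $\|A_J^{\mathsf T}y_J\|\le\tau\|A\|$. Proposition 1 gives the lower bound.

Now let $A_J$ be nonsingular and let $v\in\mathbb R^m_+$ be supported on $J$. Let $p$ be the projection of $v$ onto $A(\mathbb R^n)$. Then $\epsilon:=\|p\|\le\|A^{\mathsf T}v\|/\sigma_{\min}(A)$. The vector $y:=v-p+\epsilon\mathbf 1$ satisfies $A^{\mathsf T}y=0$ and $y\ge v$, and $y_i\le2\epsilon$ for $i\notin J$. It is a nonnegative combination of vertices of $Y$, each of which has an entry of size at least $\tau$ outside $J$. Therefore
$$\tau\|v\|\le\tau\,\mathbf 1^{\mathsf T}y\le\sum_{i\notin J}y_i\le2m\epsilon .$$
Proposition 1 gives the upper bound. $\square$

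The third proposition uses Theorem 2 to produce many facets whose normals are well spread. In the rest of this section, $c$ and $C$ are positive constants that depend only on $\beta$ and may change between occurrences.

We use the following standard fact [4]. If $d/m\to\beta\in(0,1)$, then with high probability all singular values of a Gaussian $m\times d$ matrix lie in $[1,3\sqrt m]$. The same holds after centering its columns, because the centered matrix has the singular values of a Gaussian $(m-1)\times d$ matrix.

**Proposition 4.** *For each $\beta\in(0,1)$ there is $\theta\in(0,1)$ with the following property. Let $B\in\mathbb R^{m\times d}$ be Gaussian with $d/m\to\beta$. With high probability there is a family $\mathcal F$ of facets of $B^{\mathsf T}\Delta$ such that:*

*(a) $|\mathcal F|\ge m^{-7}F(m,d)$, and $h_I\in[h_\beta/2,2h_\beta]$ for all $I\in\mathcal F$;*

*(b) $\|u_I-u_{I'}\|\ge m^{-6}$ for all distinct $I,I'\in\mathcal F$;*

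*(c) for each $I\in\mathcal F$, at most $e^{\psi(\beta)m/2}$ members $I'\in\mathcal F$ satisfy $\|u_I-u_{I'}\|\le\theta$.*

*Proof.* Fix a set $I$ of $d$ rows. Their centroid has law $N(0,I_d/d)$ and is independent of their differences. The differences determine the $(d-1)$-volume $S_I$ of the convex hull of these rows, as well as its two unit normals. For either normal $u$, the height $h$ is therefore $N(0,1/d)$ and independent of $S_I$. The numbers $b_i^{\mathsf T}u$ for $i\notin I$ are independent $N(0,1)$ variables, independent of $(h,S_I)$. The set $I$ is a facet with outer normal $u$ exactly when all these numbers are below $h$. This proves (2).

Let $\mathbb P_*$ and $\mathbb E_*$ refer to conditioning on this last event. Under $\mathbb P_*$ we have three facts.

- The variable $S_I$ keeps its law and is independent of $h$ and the slacks. By Gram–Schmidt it is proportional to a product of independent $\chi_2,\dots,\chi_d$. So $\bar S:=\mathbb ES_I$ satisfies $\mathbb ES_I^2\le2\sqrt d\,\bar S^2$, by (4) with $\dim K=d$.
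- The height $h$ has density proportional to $e^{m\varphi_{d/m}(h)}$. By the bounds on $\varphi''$, this density is at most $\sqrt m\,e^{-d(h-h_{d/m})^2/2}$. In particular $\mathbb E_*h\to h_\beta$.
- Given $h\ge0$, the positive slacks are independent and have densities bounded by one.

Choose $\eta\in(0,1/6)$ so small that $\big(\sum_{j\le3\eta m}\binom mj\big)^2\le e^{\psi(\beta)m/2}$ for all $m$. Let $\mathcal F$ consist of the facets that satisfy all of the following:

1. $h_I\in[h_\beta/2,2h_\beta]$;
2. $S_I\le m^4\bar S$;
3. all positive slacks are at least $m^{-5}$;
4. at most $2\eta m$ slacks lie in $(0,\eta]$.

Consider $\mathbb E_*[S_I|h|;\,I\notin\mathcal F]$. Failure of condition 1 contributes at most $Ce^{-cm}\bar S$. When condition 1 holds, failure of conditions 2, 3, and 4 contributes at most $C\sqrt d\,m^{-4}\bar S$, $Cm^{-4}\bar S$, and $Ce^{-\eta m/3}\bar S$ respectively. These follow from the second moment of $S_I$, a union bound, and Chernoff's bound. Thus
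$$\mathbb E_*[S_I|h|;\,I\notin\mathcal F]\le Cm^{-3}\bar S. \tag{6}$$

The volume of $B^{\mathsf T}\Delta$ is $V=\frac1d\sum_IS_Ih_I$, where the sum is over all facets. Hence $\mathbb EV=F(m,d)\,\bar S\,\mathbb E_*h/d$. By (6) and Markov's inequality, with high probability the facets outside $\mathcal F$ contribute at most $m^{-5/2}\,\mathbb EV$ to this sum. By (5) with $K=\Delta$, with high probability $V\ge m^{-2}\,\mathbb EV$. Each member of $\mathcal F$ contributes at most $2h_\beta m^4\bar S/d$. Therefore $|\mathcal F|\ge c\,m^{-6}F(m,d)$, which gives (a).

To prove (b) and (c), assume $\|B\|\le3\sqrt m$. For distinct $I,I'\in\mathcal F$ put $\delta=\|u_I-u_{I'}\|$ and $z=B(u_I-u_{I'})$. For $i\in I$ we have $z_i\ge h_I-h_{I'}$, so $h_I-h_{I'}\le\|z\|/\sqrt d$. Consequently, for $i\in I'\setminus I$,
$$s^I_i=h_I-h_{I'}-z_i\le\frac{\|z\|}{\sqrt d}+|z_i|,\qquad\text{where }\|z\|\le3\sqrt m\,\delta. \tag{7}$$
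Condition 3 now gives $m^{-5}\le6\sqrt m\,\delta$, and (b) follows for large $m$.

Choose $\theta\in(0,1)$ so that $3\theta\sqrt{m/d}\le\eta/2$ for large $m$ and $36\theta^2\le\eta^3$. Suppose $\delta\le\theta$. By (7), each $i\in I'\setminus I$ has $s^I_i\le\eta$ or $|z_i|>\eta/2$. At most $2\eta m$ indices are of the first kind and at most $\eta m$ are of the second. Thus $|I'\setminus I|\le3\eta m$, and (c) follows from the choice of $\eta$. $\square$

*Proof of Theorem 1.* The bounds on $f(G)$ follow from Proposition 4(a) and Markov's inequality. The other bounds rest on the following claim.

**Claim.** If $B\in\mathbb R^{m\times d}$ is Gaussian and $d/m\to\beta\in(0,1)$, then with high probability
$$\frac{m^{-2}}{F(m,d)}\le\operatorname{gap}(B)\le\frac{m^9}{F(m,d)}.$$

The claim and Proposition 2 give the bounds on $H_\Delta(G)$.

For $H(\bar G)$ we use Gale duality for Gaussian samples, as in [1]. Let $d=m-n-1$ and let $B\in\mathbb R^{m\times d}$ be Gaussian, with centered version $\bar B$. The range of $\bar G$ is a uniformly distributed $n$-dimensional subspace of $\mathbf 1^\perp$. Its orthogonal complement in $\mathbf 1^\perp$ therefore has the law of the range of $\bar B$. Hence $\ker\bar G^{\mathsf T}$ has the law of $\mathbb R\mathbf 1+B(\mathbb R^d)$.

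The matrix $\bar G$ almost surely satisfies the hypotheses of Proposition 3. By (1), its parameter $\tau$ has the law of
$$\min\{s^I_i/\mathbf 1^{\mathsf T}s^I: I\text{ is a facet of }B^{\mathsf T}\Delta,\ i\notin I\}.$$
With high probability every facet satisfies
$$1\le\|\bar Bu_I\|\le\|s^I\|\le\mathbf 1^{\mathsf T}s^I\le2m\|B\|\le6m^{3/2}.$$
The claim thus gives $m^{-7/2}/6\le\tau F(m,d)\le m^9$ with high probability. Proposition 3 and the singular value bounds for $\bar G$ then yield
$$m^{-10}/6\le H(\bar G)/F(m,d)\le12m^{9/2}.$$

It remains to prove the claim. Suppose $\operatorname{gap}(B)\le\epsilon$. Then some row lies in a slab of width $\epsilon$ along a facet of the convex hull of the other rows. This has probability at most $m\epsilon F(m-1,d)$. Since $\mathbb E\Phi(h)^j\ge\mathbb E\Phi(h)^{j-1}\,\mathbb E\Phi(h)$ and $\mathbb E\Phi(h)=1/2$, formula (2) gives $F(m-1,d)\le2F(m,d)$. The lower bound in the claim follows.

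For the upper bound we let fresh points fall into slabs along existing facets, an idea also used in [18]. Fix an integer $k\ge2$. Apply Proposition 4 to the first $m-k$ rows, and condition on these rows and on the resulting family $\mathcal F$. Let $N=|\mathcal F|$ and $\epsilon=m/N$. By (2), the ratio $F(m-k,d)/F(m,d)$ is bounded away from zero. So $\epsilon\le m^9/F(m,d)$ for large $m$.

Say that a point $a$ *hits* $I\in\mathcal F$ if $0<h_I-a^{\mathsf T}u_I\le\epsilon$. Let $X$ be the number of facets hit by a Gaussian vector $a$. By (a), $cm\le\mathbb EX\le m$.

Let $I\ne I'$ and $r=u_I^{\mathsf T}u_{I'}$. If $r=-1$ then $a$ cannot hit both facets. Otherwise, the density of $(a^{\mathsf T}u_I,a^{\mathsf T}u_{I'})$ at any $(x,y)$ with $x,y\ge h_\beta/4$ is at most
$$\frac{1}{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{(x+y)^2}{4(1+r)}\Big)\le\frac C{\sqrt{1-r}} .$$
Hence $a$ hits both facets with probability at most $C\epsilon^2/\|u_I-u_{I'}\|$. By (b), (c), and (3), the expected number of pairs that are both hit and have normals within distance $\theta$ is at most
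$$CNe^{\psi(\beta)m/2}m^6\epsilon^2=o(1).$$
It follows that $\mathbb EX^2\le m+Cm^2/\theta+o(1)$.

Call $a$ *successful* if it hits at least $M:=\lceil\mathbb EX/2\rceil$ facets whose normals are pairwise more than $\theta$ apart. By the Paley–Zygmund inequality, for large $m$ this has probability at least some $p>0$ that depends only on $\beta$. Thus one of the last $k$ rows is successful with probability at least $1-(1-p)^k$.

Condition on a given one of these rows being successful, with separated normals $u_1,\dots,u_M$. Let $a_1,\dots,a_{k-1}$ be the other fresh rows. Set $\rho=1-\theta^2/2$ and define
$$Z_{il}=a_l^{\mathsf T}u_i,\qquad Z'_{il}=\sqrt\rho\,\xi_l+\sqrt{1-\rho}\,\xi_{il},$$
where all the $\xi$'s are independent $N(0,1)$. The two arrays have the same covariances within each $i$. Across different $i$, the covariances of $Z$ are at most those of $Z'$. Gordon's comparison inequality [8] therefore gives
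$$\mathbb P(\forall i\ \exists l: Z_{il}\ge0)\le\mathbb P(\forall i\ \exists l:Z'_{il}\ge0)=\mathbb E\Big(1-\prod_{l<k}\Phi\big(-\xi_l\sqrt{\rho/(1-\rho)}\big)\Big)^M .$$
The right side tends to zero because $k$ is fixed and $M\to\infty$. So with high probability some hit facet $I$ has $a_l^{\mathsf T}u_I<0<h_I$ for all $l$. It is then a facet of $B^{\mathsf T}\Delta$, and $\operatorname{gap}(B)\le\epsilon$.

A union bound over the $k$ fresh rows shows that the upper bound in the claim fails with probability at most $(1-p)^k+o(1)$. Since $k$ is arbitrary, the claim follows. $\square$

## 4 Volume of Gaussian images

*Proof of Theorem 2.* Write $v(x_1,\dots,x_d)$ for the volume of the image of $K$ under the matrix with rows $x_1,\dots,x_d$. This function has two properties.

First, multiplying the matrix on the left by $T\in\mathbb R^{d\times d}$ multiplies $v$ by $|\det T|$.

Second, $v$ is a seminorm in each row $x$. To see this, let $\Gamma'$ consist of the other rows. By Fubini's theorem,
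$$v=\int_{\Gamma'K}\Big(\max_{z\in K,\ \Gamma'z=y}x^{\mathsf T}z-\min_{z\in K,\ \Gamma'z=y}x^{\mathsf T}z\Big)\,dy,$$
and the integrand is a seminorm in $x$. When $d=1$ there is no integral and $v$ is the width of $K$ along $x$.

Let $g_1,\dots,g_d$ be the rows of $\Gamma$ and let $M_k:=\mathbb E[V\mid g_1,\dots,g_k]$. Since $\dim K\ge d$, these variables are almost surely positive. Fix $k$, condition on $g_1,\dots,g_{k-1}$, and put $j=d-k+1$. Then $M_k=q(g_k)$ and $M_{k-1}=\mathbb Eq(g_k)$, where $q$ is the seminorm
$$q(x):=\mathbb E\,v(g_1,\dots,g_{k-1},x,g_{k+1},\dots,g_d).$$
The main step is to show that
$$q(u)\le\frac{M_{k-1}}{\mathbb E\chi_j}\qquad\text{for every unit vector }u. \tag{8}$$

Write the block of the last $j$ rows as $\zeta u^{\mathsf T}+R$. Here $\zeta$ is Gaussian in $\mathbb R^j$, the rows $r_1,\dots,r_j$ of $R$ are Gaussian in $u^\perp$, and all these vectors are independent. Multiply the block by an orthogonal matrix that depends only on $\zeta$ and maps $\zeta$ to $\|\zeta\|e_1$. This preserves $v$, and it preserves the law of $R$ given $\zeta$. Hence
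$$M_{k-1}=\mathbb E\,v(g_1,\dots,g_{k-1},\|\zeta\|u+r_1,r_2,\dots,r_j).$$
Jensen's inequality in $r_1$ and homogeneity give
$$M_{k-1}\ge\mathbb E\chi_j\cdot\mathbb E\,v(g_1,\dots,g_{k-1},u,r_2,\dots,r_j).$$
Adding multiples of the row $u$ to the rows $r_2,\dots,r_j$ does not change $v$. With independent $N(0,1)$ multiples, these rows become Gaussian in $\mathbb R^m$. So the last expectation equals $q(u)$, which proves (8).

The Hermite expansion shows that $\operatorname{Var}w(g)\le\frac12\mathbb E\|\nabla w(g)\|^2$ for Gaussian $g$ and every even Lipschitz function $w$. Applied to the Euclidean norm in $\mathbb R^j$, this gives $(\mathbb E\chi_j)^2\ge j-\frac12$. By (8), the ratio $\rho_k:=M_k/M_{k-1}$ is then an even function of $g_k$ with mean one and Lipschitz constant at most $(j-\frac12)^{-1/2}$. Applying the variance inequality to this function gives
$$\mathbb E[\rho_k^2\mid g_1,\dots,g_{k-1}]\le1+\frac1{2j-1}. \tag{9}$$
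Since $V/\mathbb EV=\rho_1\cdots\rho_d$, we obtain
$$\frac{\mathbb EV^2}{(\mathbb EV)^2}\le\prod_{j=1}^d\frac{2j}{2j-1}=\frac{4^d}{\binom{2d}d}\le2\sqrt d .$$
This is (4).

For (5), continue to condition on $g_1,\dots,g_{k-1}$. From here on $C$ denotes absolute constants. Gaussian concentration gives $\mathbb P(\rho_k<1/2)\le e^{-j/16}$. By Guédon's inequality [10], every nonzero seminorm $q$ satisfies $\mathbb Eq(g)^{-3/4}\le C(\mathbb Eq(g))^{-3/4}$. Hölder's inequality then gives
$$\mathbb E[\rho_k^{-1/2};\,\rho_k<1/2]\le Ce^{-j/48}.$$
For $x\ge1/2$ we have $x^{-1/2}\le1-\frac12(x-1)+(x-1)^2$, and the right side is positive for all $x$. Together with (9), this yields
$$\mathbb E[\rho_k^{-1/2}\mid g_1,\dots,g_{k-1}]\le1+\frac1{2j-1}+Ce^{-j/48}.$$
Multiplying over $k$ gives $\mathbb E(V/\mathbb EV)^{-1/2}\le C\sqrt d$. Markov's inequality now gives (5). $\square$

Theorem 2 also has an algorithmic consequence. We count oracle calls, real arithmetic operations including square roots, and Gaussian samples.

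**Corollary 1.** *Let $K\subseteq\mathbb R^m$ be a convex body given by a membership oracle. Suppose $K$ contains the unit ball and lies in the ball of a given radius $R$ about the origin. For every $d\in\{1,\dots,m\}$ and $\epsilon\in(0,1)$, the $d$-th intrinsic volume of $K$ can be computed within a factor $1\pm\epsilon$, with probability at least $2/3$, in time polynomial in $m$, $1/\epsilon$, and $\log R$.*

*Proof.* Write $\Gamma=TQ$ by Gram–Schmidt, where $Q$ has orthonormal rows, and let $W=\operatorname{vol}_d(QK)$. By Kubota's formula, the $d$-th intrinsic volume is an explicit multiple of $\mathbb EW$. We have $V=|\det T|\,W$, and the two factors are independent. Hence (4) implies $\mathbb EW^2\le2\sqrt d\,(\mathbb EW)^2$.

By Chebyshev's inequality, the average of $O(\sqrt d/\epsilon^2)$ independent copies of $W$ is within a factor $1\pm\epsilon/3$ of $\mathbb EW$ with probability at least $5/6$. Each body $QK$ lies between the balls of radii $1$ and $R$, and it has a polynomial-time weak membership oracle [9]. The algorithm of Dyer, Frieze, and Kannan [5], with the usual amplification by medians [7], approximates all these volumes within a factor $1\pm\epsilon/3$ with probability at least $5/6$. $\square$

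## 5 Conclusion

For a Gaussian $G\in\mathbb R^{m\times n}$ with $n/m\to\beta\in(0,1)$, with high probability
$$H_\Delta(G)=e^{\psi(\beta)m+o(m)}\qquad\text{and}\qquad H(\bar G)=e^{\psi(1-\beta)m+o(m)}.$$
These constants are maxima over exponentially many subsets of rows. For these two models the one-dimensional integral (2) estimates them within a polynomial factor.

The argument needs a Gaussian polytope whose volume can be decomposed over its facets. For an uncentered Gaussian matrix, Gale duality produces a Gaussian cone instead, and Theorem 2 does not control its number of facets. We therefore leave open the exact exponential rate of $H(G)$ when $m/n$ tends to a limit larger than $2$.
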